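\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Set}{\mathcal}
\newcommand{\vv}{\mathbf}
\newenvironment{Pf}[1][Proof]{\par\smallskip\noindent\textbf{#1:}}{\hfill$\blacksquare$\par\smallskip}

\title{Privacy in Index Coding: Explicit, Asymptotically Optimal
Full-Space Schemes for Every Access Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-limited-access scheme replaces a binary index code of rank $T$ by
$T_k$ transmissions, of which each client needs at most $k$. For the
full-space case, with $2^T-1$ clients and $1\le k<\lceil T/2\rceil$,
Karmoose, Song, Cardone and Fragouli gave an explicit scheme within a
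constant factor of the counting lower bound $T^\star$. This paper removes
that factor. Schemes with
$T_k\le\bigl(1+O(\min\{k^{-c},(\log\log T)^2/\log T\})\bigr)T^\star$ are
constructed for the whole range of $k$, where $c>0$ is absolute. Each row,
and the rows needed by each client, can be computed deterministically in
time polynomial in $T$. Two results on binary linear covering codes are
proved along the way. First, the covering density can tend to one for every
redundancy $T\to\infty$ and every radius $k\le\log T/(20\log\log T)$, so the
radius need not be fixed. Second, there are explicit codes of length $\ell$
whose rate is within $\ell^{-\Omega(1)}$ of the sphere-covering bound, which
answers a question of Potukuchi and Zhang.
\end{abstract}

\section{Introduction}
In index coding, a server uses the side information of its clients to
satisfy all of them with few coded broadcasts~\cite{BBJK}. The coding matrix,
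however, depends on what the clients have and want, so a client who sees it
learns something about the others. The $k$-limited-access schemes
of~\cite{KSCF17} reduce this leakage: the server sends more combinations, but
shows each client only $k$ rows of the new coding matrix.

The main theorem of~\cite{KSCF18} bounds the cost. For an index code of rank
$T$ and $1\le k<\lceil T/2\rceil$, a block-diagonal matrix achieves
\begin{equation}\label{eq:old}
 T_k\le k\,2^{\lceil T/k\rceil}.
\end{equation}
This scheme is explicit, is easy to decode, and has the right order for all
$k$. Its weakness is the constant. When $k$ and $T/k$ both grow,
\eqref{eq:old} exceeds the counting bound $T^\star$ by a factor of at least
$e-o(1)$.

The problem is equivalent to finding short binary linear codes of redundancy
$T$ and covering radius $k$, and the counting bound is known to be
approachable at both ends of the range. For each \emph{fixed} $k$, covering
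density tending to one was obtained very recently (see~\cite{Liu}). For $k$
proportional to $T$, there is a classical nonconstructive
argument~\cite{Cohen}. Neither result applies to the whole range or gives an
efficient scheme. Our contributions are the following.
\begin{enumerate}
\item In the full-space case, we achieve $T_k=(1+o(1))T^\star$ as
$T\to\infty$, uniformly over $1\le k<\lceil T/2\rceil$ and with a stated error
term. The schemes are deterministic, and the work per row and per client is
polynomial in $T$.
\item For $2\le k\le\log T/(20\log\log T)$ and every large $T$, we achieve
covering density $1+O(T^{-1/(4k)})$. This tends to one throughout that range,
so the fixed-radius theorem extends to growing radius.
\item We construct linear covering codes in deterministic polynomial time,
with a polynomially small gap to the sphere-covering rate. This is the first
open problem in~\cite{PZ}, where the gap is $\tilde O(1/\log\ell)$ at length
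$\ell$. We also find a codeword within the stated radius of \emph{every}
input in deterministic polynomial time.
\end{enumerate}
The results are asymptotic. The constants are not optimized, and no gain is
claimed for small $T$.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the
results and derives the main theorem from two constructions, which are given
in Sections~\ref{sec:small} and~\ref{sec:large}. Section~\ref{sec:related}
reviews related work.

\section{Problem Formulation and Previous Results}\label{sec:setup}

\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and
$V(\ell,k)=\sum_{i=0}^k\binom{\ell}{i}$. The binary entropy function is $H$,
and $\log$ has base $2$. The first $j-1$ coordinates of $\vv u$ are
$\vv u_{<j}$, and its first $j$ coordinates are $\vv u_{\le j}$. All implied
constants are absolute.

\smallskip
\noindent\textbf{Index Coding.}
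Let $\vv A$ be a binary coding matrix with $T$ independent rows. Client $i$
recovers its request from the combination $\vv d_i\vv A$, where
$\vv d_i\in\F_2^T$. The server replaces $\vv A$ by $\vv A_k=\vv P\vv A$, with
$\vv P\in\F_2^{T_k\times T}$. If $\vv d_i$ is a sum of at most $k$ rows of
$\vv P$, then client $i$ needs only the corresponding rows of $\vv A_k$. In the
\emph{full-space} case, all $n=2^T-1$ nonzero vectors occur among the
$\vv d_i$. A solution for this case also serves any smaller set of clients,
but our optimality claims concern the full-space case only.

\smallskip
\noindent\textbf{Problem Formulation.}
A \emph{$(T,k)$-scheme of length $\ell$} is a matrix
$\vv P\in\F_2^{\ell\times T}$ such that every vector of $\F_2^T$ is a sum of at
most $k$ of its rows. Zero rows and repeated rows are allowed. Equivalently,
$\vv P^{\top}$ is a full-rank parity-check matrix of a code with covering
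radius at most $k$. The \emph{density} of the scheme is
$V(\ell,k)/2^T\ge1$. We write $T_k$ for the length of the scheme under
discussion.

A family of schemes is \emph{efficient} if deterministic algorithms, given
$(T,k)$, perform the following tasks in time $T^{O(1)}$: compute the length;
compute the row with a given index; and \emph{decode}, that is, list at most
$k$ rows that sum to a given vector. The exponent may not depend on $k$. For
small $k$ the matrix has exponentially many rows, so it is never written out.

Counting sums of rows gives the lower bound of~\cite{KSCF17},
\[
 T_k\ge T^\star=T^\star(T,k)=\min\{\ell: V(\ell,k)\ge2^T\}.
\]
We use the following estimates.

\begin{lemma}\label{lem:star}
For $1\le k<\lceil T/2\rceil$ we have $T^\star\ge T>2k$,
$T^\star H(k/T^\star)\ge T$,
\[
 \frac ke\,2^{T/k}\le T^\star\le k\,2^{\lceil T/k\rceil},
 \qquad\text{and}\qquad
 \bigl|T^\star-(k!\,2^T)^{1/k}\bigr|\le k+1 .
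\]
\end{lemma}
\begin{Pf}
For $\ell\ge2k$, the volume $V(\ell,k)$ is at most each of
$2^{\ell H(k/\ell)}$, $(e\ell/k)^k$ and $(\ell+k)^k/k!$. It is at least each of
$(\ell/k)^k$ and $(\ell-k)^k/k!$. Also $V(\ell,k)\le2^\ell$ for every $\ell$.
\end{Pf}

In particular, the efficient scheme in \eqref{eq:old} has length at most
$2e\,T^\star$. We fall back on it whenever a parameter is too small for an
asymptotic argument.

\section{Improved Schemes for Full-Space Covering}\label{sec:main}

Our main result replaces \eqref{eq:old} on its entire range.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ and an efficient family of
$(T,k)$-schemes such that, for all $T\ge4$ and $1\le k<\lceil T/2\rceil$,
\[
 T^\star\le T_k\le
 \left(1+C\min\left\{k^{-c},\ \frac{(\log\log T)^2}{\log T}\right\}\right)T^\star .
\]
\end{theorem}

The proof uses two constructions. The first is algebraic and is much more
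precise when $k$ is small.

\begin{theorem}\label{thm:small}
For all sufficiently large $T$ and all $2\le k\le\log T/(20\log\log T)$, there
is an efficient $(T,k)$-scheme with
\begin{equation}\label{eq:small}
 (T_k)^k\le\bigl(1+9\,T^{-1/(4k)}\bigr)\,k!\,2^T .
\end{equation}
Its density is $1+O(T^{-1/(4k)})$, and
$T_k=\bigl(1+O(T^{-1/(4k)}/k)\bigr)T^\star$. In this range
$T^{-1/(4k)}\le(\log T)^{-5}$.
\end{theorem}

The second construction uses polarization.

\begin{theorem}\label{thm:polar}
There are absolute constants $C_0$ and $\gamma\in(0,1)$ with the following
property. For all positive integers $\ell,k,T$ with $k\le\ell/2$ and
\[
 T\le \ell H(k/\ell)-C_0\ell^{1-\gamma},
\]
a $(T,k)$-scheme of length $\ell$ can be constructed and decoded
deterministically in time $\ell^{O(1)}$.
\end{theorem}

For fixed $\rho\in(0,1/2)$ and $k=\lfloor\rho\ell\rfloor$, this gives explicit
linear codes of covering radius at most $\rho\ell$ and rate at most
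$1-H(\rho)+O(\ell^{-\gamma})$, as requested in~\cite{PZ}. Decoding the syndrome
of a word finds a codeword within distance $\rho\ell$ of it. In
Section~\ref{sec:large} we also deduce the following.

\begin{corollary}\label{cor:large}
For some absolute $c>0$ and all $1\le k<\lceil T/2\rceil$, there is an
efficient $(T,k)$-scheme with $T_k\le(1+O(k^{-c}))T^\star$.
\end{corollary}

The difference from \eqref{eq:old} lies in how many sets of rows are useful.
The block-diagonal scheme takes one row from each of $k$ prescribed blocks,
and so uses only about a fraction $k!/k^k$ of the $k$-sets of rows. The scheme
of Theorem~\ref{thm:small} uses almost all of them.

We combine schemes by two standard operations. The first is the direct sum.

\begin{lemma}[Splitting]\label{lem:split}
Let $1\le k_0\le k<\lceil T/2\rceil$. One can write $k=\sum_j\kappa_j$ and
$T=\sum_j\tau_j$ with integers satisfying $k_0\le\kappa_j<2k_0$ and
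$|\tau_j-\kappa_jT/k|<1$. Suppose that each pair $(\tau_j,\kappa_j)$ has an
efficient scheme of length at most
$(1+\eta)(\kappa_j/e)2^{\tau_j/\kappa_j}$. Then $(T,k)$ has an efficient scheme
of length at most $(1+\eta)2^{1/k_0}T^\star$.
\end{lemma}
\begin{Pf}
Take $\lfloor k/k_0\rfloor$ parts equal to $k_0$, and add the remainder to the
last one. Let the $\tau_j$ be the successive differences of
$\lfloor(\kappa_1+\dots+\kappa_j)T/k\rfloor$. Place the schemes on a block
diagonal and decode them separately. Since $\tau_j/\kappa_j\le T/k+1/k_0$, the
length is at most $(1+\eta)2^{1/k_0}(k/e)2^{T/k}$. Now apply
Lemma~\ref{lem:star}.
\end{Pf}

The second is a case of Davydov's concatenating construction~\cite{Dav}. Call
a scheme \emph{$m$-colored} if its rows carry colors from $[m]$ and its decoder
always returns exactly $k$ rows, of distinct colors.

\begin{lemma}[Lifting]\label{lem:lift}
An $m$-colored $(T_0,k)$-scheme of length $\ell_0$ yields a
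$(T_0+kb,k)$-scheme of length $2^b\ell_0$ whenever $2^b\ge m$. The additional
computation is deterministic and polynomial in $T_0+kb$ and $\log\ell_0$.
\end{lemma}
\begin{Pf}
Construct $\F_{2^b}$ in deterministic polynomial time~\cite{Shoup}, and fix
distinct elements $\alpha_1,\dots,\alpha_m$. Replace each row $\vv p$ of color
$i$ by the $2^b$ rows $(\vv p,x,\alpha_ix,\dots,\alpha_i^{k-1}x)$,
$x\in\F_{2^b}$. To decode, first decode the leading $T_0$ coordinates. The $k$
values of $x$ then solve an invertible Vandermonde system.
\end{Pf}

\begin{Pf}[Proof of Theorem~\ref{thm:main}]
We use the shorter of two schemes. One is that of Corollary~\ref{cor:large}.
It remains to find one with relative excess $O((\log\log T)^2/\log T)$, and we
may assume that $T$ is large. Put
$k_0=\lfloor\log T/(100\log\log T)\rfloor\ge2$.

For $k=1$, list all nonzero vectors. For $2\le k\le k_0$, use
Theorem~\ref{thm:small}. For $k>\sqrt T$, Corollary~\ref{cor:large} already
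gives excess $O(T^{-c/2})$.

For $k_0<k\le\sqrt T$, apply Lemma~\ref{lem:split}. Each part $(\tau,\kappa)$
has $\sqrt T\le\tau\le T$, so $\kappa<2k_0\le\log\tau/(20\log\log\tau)$. By
\eqref{eq:small} and Stirling's formula, it has an efficient scheme of length
$(1+O(\log k_0/k_0))(\kappa/e)2^{\tau/\kappa}$. Finally,
$\log k_0/k_0=O((\log\log T)^2/\log T)$.
\end{Pf}

\section{A Scheme for Small $k$}\label{sec:small}

We start from an idea of the fixed-radius constructions, presented
in~\cite[Section~4]{Liu}. Each color receives a label, and every possible sum
of labels is realized by $q+1$ disjoint $k$-sets of colors. These sets are
matched with the $q+1$ lines through the origin of $\F_q^2$.

\smallskip
\noindent\textbf{Example:}
Let $k=q=2$, and suppose that three disjoint pairs of colors have label sum
$\vv g$. Reserve two coordinates for $\vv g$. In these coordinates, the rows of
the three pairs take values on the lines $\{00,01\}$, $\{00,10\}$ and
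$\{00,11\}$, respectively. A target with label sum $\vv g$ picks a pair whose
line contains its two reserved bits. Three lines cover four points, so the
overhead is $3/2=(q+1)/q$. Two colors from different pairs span the whole
plane, so these coordinates do not restrict them.

\smallskip
In~\cite{Liu} the labels and the remaining coordinates are random, $k$ is
fixed, and a fraction of up to $1/(q-1)$ of the space is left uncovered. We
need an exact cover with bounds uniform in $k$. To obtain it, we keep the
lines over $\F_q$ but do all the linear algebra over a larger field. The labels
come from the following lemma, proved in Appendix~1.

\begin{lemma}\label{lem:labels}
Let $k\ge2$, $1/\epsilon\ge28$ and $q,r,m\ge1$ be integers, and put
$\lambda=m^k/(k!\,2^r)$. Suppose that
\[
 q\epsilon^2\ge r+1,\qquad m\ge k^2q/\epsilon,\qquad
 (1+7\epsilon)q\le\lambda\le2q .
\]
In deterministic time $m^{O(k)}$ one can find labels
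$\vv a_1,\dots,\vv a_m\in\F_2^r$ and, for each $\vv g\in\F_2^r$, pairwise
disjoint $k$-sets $\Set S_{\vv g,1},\dots,\Set S_{\vv g,q+1}\subseteq[m]$ with
$\sum_{i\in\Set S_{\vv g,s}}\vv a_i=\vv g$ for every $s$.
\end{lemma}

\begin{lemma}\label{lem:exact}
In the setting of Lemma~\ref{lem:labels}, suppose also that $q$ is a power of
two and that $Q=q^{2k+1}>km^k$. Then there is an $m$-colored $(T_0,k)$-scheme
of length $\ell_0$, where
\[
 T_0=r+(k2^r+1)\log Q,\qquad \ell_0=mq^2Q^{2^r},\qquad
 \frac{\ell_0^{\,k}}{k!\,2^{T_0}}=\frac\lambda q .
\]
Computing a row and decoding take deterministic time $Q^{O(1)}$.
\end{lemma}
\begin{Pf}
\emph{1) Covering $\F_Q^k$.}
Write $\F_Q=\F_q\oplus\Set K$ and
$\Set K=\Set K_1\oplus\dots\oplus\Set K_k$, where each $\Set K_j$ is a
two-dimensional $\F_q$-subspace. Fix bijections
$\iota_j:\F_q^2\to\Set K_j$. Let $\pi:\F_Q\to\F_q$ be the projection with
kernel $\Set K$. Let $\vv f_1,\dots,\vv f_{q+1}$ span the lines through the
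origin of $\F_q^2$, and let $\vv e_s\in\F_q^2$ be independent of $\vv f_s$. We
also regard $\vv e_s$ as a vector of $\F_Q^k$ by appending zeros. Define the
distinct hyperplanes
\[
 \Set L_s=\{\vv y\in\F_Q^k:(y_1,y_2)\in\F_Q\vv f_s\}.
\]
We claim that
\begin{equation}\label{eq:cover}
 \F_Q^k=\bigcup_{s=1}^{q+1}(\Set L_s+\Set K\vv e_s).
\end{equation}
Given $\vv y$, choose $s$ with $(\pi(y_1),\pi(y_2))\in\F_q\vv f_s$, and write
$(y_1,y_2)=w\vv f_s+\xi\vv e_s$ with $w,\xi\in\F_Q$. Applying the
$\F_q$-linear map $\pi$ gives $\pi(\xi)=0$. Thus $\xi\in\Set K$, which proves
\eqref{eq:cover}.

\smallskip
\emph{2) Vectors in general position.}
For each $\vv g$ we choose $\vv v_{\vv g,1},\dots,\vv v_{\vv g,m}\in\F_Q^k$ such
that
\begin{enumerate}
\item[(a)] $\vv v_{\vv g,i}\in\Set L_s$ if and only if $i\in\Set S_{\vv g,s}$;
\item[(b)] every set of at most $k$ indices, other than the sets
$\Set S_{\vv g,s}$, gives linearly independent vectors.
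\end{enumerate}
Choose them in order of $i$. Let $\Set W=\Set L_s$ if $i\in\Set S_{\vv g,s}$,
and let $\Set W=\F_Q^k$ if $i$ lies in none of these sets. We take
$\vv v_{\vv g,i}\in\Set W$ outside every $\Set L_{s'}\ne\Set W$. We also take it
outside the span of $\{\vv v_{\vv g,j}:j\in\Set I\}$ for every
$\Set I\subseteq[i-1]$ with $|\Set I|\le k-1$, unless $\Set I\cup\{i\}$ is one
of the sets $\Set S_{\vv g,s}$. These choices ensure (a) and (b).

None of the forbidden subspaces contains $\Set W$. Indeed, a span of at most
$k-1$ vectors can contain $\Set W$ only if it equals $\Set W=\Set L_s$ and
$|\Set I|=k-1$. By (a), this forces $\Set I\cup\{i\}=\Set S_{\vv g,s}$, which is
the excepted case. There are at most $q+1+m^{k-1}\le m^k$ forbidden subspaces.
If $\vv b_0,\vv b_1,\dots$ is a basis of $\Set W$, each of them contains
$\sum_jx^j\vv b_j$ for fewer than $k$ values of $x\in\F_Q$. Since $Q>km^k$, a
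search over $x$ succeeds.

\smallskip
\emph{3) The rows.}
If $i$ is the $j$-th smallest element of $\Set S_{\vv g,s}$, put
$\vv o_{\vv g,i}(\vv z)=\iota_j(\vv z)\vv e_s$ for $\vv z\in\F_q^2$. Put
$\chi_{\vv g,i}=1$ if $j=1$, and $\chi_{\vv g,i}=0$ if $j>1$. If $i$ lies in no
$\Set S_{\vv g,s}$, set $\vv o_{\vv g,i}$ and $\chi_{\vv g,i}$ to zero.

For each $i\in[m]$, $\vv z\in\F_q^2$ and $(w_{\vv g})_{\vv g}\in\F_Q^{2^r}$,
include the following row, of color $i$:
\[
 \Bigl(\vv a_i,\ \bigl(w_{\vv g}\vv v_{\vv g,i}+\vv o_{\vv g,i}(\vv z)\bigr)_{\vv g},\
 \sum_{\vv g}\chi_{\vv g,i}w_{\vv g}\Bigr)
 \in\F_2^r\times(\F_Q^k)^{2^r}\times\F_Q\cong\F_2^{T_0}.
\]
There are $\ell_0$ rows, and
$\ell_0^k/2^{T_0}=m^kq^{2k}/(2^rQ)=k!\,\lambda/q$.

\smallskip
\emph{4) Decoding.}
Let the target be $(\vv g^*,(\vv y_{\vv g})_{\vv g},y_0)$. By
\eqref{eq:cover}, there are $s$ and $\xi\in\Set K$ with
$\vv y_{\vv g^*}-\xi\vv e_s\in\Set L_s$. We use one row of each color in
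$\Set S=\Set S_{\vv g^*,s}=\{i_1<\dots<i_k\}$. The labels then sum to
$\vv g^*$. Write $\vv z_i$ and $w_{\vv g,i}$ for the parameters of the row of
color $i$. We fix them in four steps.

First choose the $\vv z_{i_j}$ so that $\sum_j\iota_j(\vv z_{i_j})=\xi$.

Next let $\vv g\ne\vv g^*$. The set $\Set S$ has label sum $\vv g^*$, so it is
none of the sets $\Set S_{\vv g,s'}$. By (b), the vectors $\vv v_{\vv g,i}$,
$i\in\Set S$, form a basis of $\F_Q^k$. Choose the $w_{\vv g,i}$ so that
section $\vv g$ of the sum equals $\vv y_{\vv g}$.

Among the parameters $w_{\vv g^*,i}$, only $w_{\vv g^*,i_1}$ occurs in the last
coordinate. Choose it so that this coordinate equals $y_0$.

Section $\vv g^*$ now requires
\[
 \sum_{j=2}^kw_{\vv g^*,i_j}\vv v_{\vv g^*,i_j}
 =\vv y_{\vv g^*}-\xi\vv e_s-w_{\vv g^*,i_1}\vv v_{\vv g^*,i_1}.
\]
The right side lies in $\Set L_s$. By (a) and (b), the $k-1$ vectors on the
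left form a basis of $\Set L_s$, so there is a solution.

Since $2^r\le m^k<Q$, all steps take time $Q^{O(1)}$.
\end{Pf}

\begin{Pf}[Proof of Theorem~\ref{thm:small}]
Put $1/\epsilon=\lceil T^{1/(4k)}\rceil\ge(\log T)^5$. Let $q$ be the least
power of two that is at least $\epsilon^{-2}\log T$, and put
$M=k^2q/\epsilon$. Let $r$ be the least integer with
\[
 r\equiv T-\log q\pmod k\qquad\text{and}\qquad k!\,q\,2^r\ge M^k .
\]
Then $r\ge1$ and $k!\,q\,2^r<(2M)^k$. Let $m$ be the least positive integer
with $m^k\ge(1+7\epsilon)k!\,q\,2^r$. Thus $M\le m\le3M$. Since
$(1-1/m)^k\ge1-\epsilon$, the minimality of $m$ gives
\[
 (1+7\epsilon)q\le\lambda\le(1+9\epsilon)q .
\]

Using $48k^2\le\log^2T$, we get
$m\le48k^2T^{3/(4k)}\log T\le T^{3/(4k)}\log^3T$. Therefore
\[
 2^r\le m^k\le T^{3/4}\,T^{3/20}=T^{0.9}.
\]
For large $T$ this implies $r+1\le\log T\le q\epsilon^2$, so
Lemma~\ref{lem:labels} applies. Moreover $3k^2/\epsilon\le q$, and hence
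$m\le q^2$ and $Q=q^{2k+1}\ge qm^k>km^k$. So Lemma~\ref{lem:exact} applies as
well. We also have $Q\le m^{3k}\le T^3$, so its running time is $T^{O(1)}$.

The resulting scheme has $T_0=O(T^{0.9}\log^2T)\le T/2$, and
$T_0\equiv r+\log q\equiv T\pmod k$. Thus $b=(T-T_0)/k$ is an integer with
$b\ge T/(2k)\ge\log m$. Lemma~\ref{lem:lift} gives an efficient $(T,k)$-scheme
with $(T_k)^k/(k!\,2^T)=\lambda/q\le1+9\epsilon$. This is \eqref{eq:small}.

The other two claims follow from $V(T_k,k)\le(T_k+k)^k/k!$ and
Lemma~\ref{lem:star}, because $k^2/T^\star\le ek\,2^{-T/k}=O(1/T)$.
\end{Pf}

\section{A Scheme for Large $k$}\label{sec:large}

Polar codes reach the rate-distortion bound on average over a random
source~\cite{KU}. A limited-access scheme must instead serve every vector. We
therefore run many polar blocks in parallel and fix one bit of every block at
a time. At each step we keep the block averages of $N+1$ conditional
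expectations close to their means, where $N$ is the block length. One of these
controls the final weight. The other $N$ ensure that the later steps remain
possible.

\subsection{Preliminaries}
Let $N$ be a power of two. The polar transform~\cite{Arikan} is the linear
bijection $G_N$ of $\F_2^N$ defined as follows. The map $G_1$ is the identity.
If $\vv u',\vv u''$ are the transforms of the two halves of $\vv x$, then
$\vv u=G_N(\vv x)$ is given by
\[
 u_{2j-1}=u'_j+u''_j,\qquad u_{2j}=u''_j .
\]
Let $\vv X$ have $N$ independent Bernoulli$(p)$ coordinates, and let
$\vv U=G_N(\vv X)$. Define the biases and the normalized weight by
\[
 \beta_j(\vv u_{<j})=\bigl|2\Pr(U_j=1\mid\vv U_{<j}=\vv u_{<j})-1\bigr|,
 \qquad \phi_0(\vv u)=\frac{\mathrm{wt}(G_N^{-1}(\vv u))}{N}.
\]
Expectations of these functions are taken over $\vv U$. In particular,
$\E\phi_0=p$. The next lemma is proved in Appendix~2.

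\begin{lemma}\label{lem:polar}
There is an absolute $\gamma_0\in(0,1/2]$ such that the following hold for
every power of two $N$ and every rational $p\in[1/N,1/2]$.
\begin{enumerate}
\item[(a)] Some $\Set F\subseteq[N]$ satisfies
$|\Set F|\ge NH(p)-N^{1-\gamma_0}$ and
$\sum_{j\in\Set F}\E\beta_j\le2N^{1-\gamma_0}$.
\item[(b)] There are functions $\phi_1,\dots,\phi_N$ with values in $[0,1]$,
where $\phi_j$ depends only on $\vv u_{<j}$ and $|\phi_j-\beta_j|\le2/N$
everywhere, with the following property. For $0\le i,j\le N$ and
$\vv a\in\F_2^i$, the numbers $\Pr(\vv U_{\le i}=\vv a)$ and
$\E[\phi_j\mid\vv U_{\le i}=\vv a]$ are rational and can be computed exactly in
time polynomial in $N$ and the bit length of $p$.
\end{enumerate}
\end{lemma}

Next, fix $B$ distinct elements $\alpha_b$ of the field of order
$2^{\lceil\log B\rceil}$. Let $\Set C_d\subseteq\F_2^B$ consist of the words
$(\mathrm{Tr}\,f(\alpha_b))_{b\in[B]}$, where $f$ ranges over the polynomials of
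degree less than $d$ over this field. Then
$\dim\Set C_d\le d\lceil\log B\rceil$. By interpolation, any $d$ or fewer
coordinates of a uniform word of $\Set C_d$ are independent and uniform.

The following lemma performs one step of the decoder. As in coding for
memories with defects~\cite{KT}, a few coordinates are prescribed. The others
are then balanced.

\begin{lemma}\label{lem:step}
Let $\pi_b\in[0,1]$ and $\vv t_b\in[-1,1]^{N+1}$ be rational, for $b\in[B]$. Put
$\Delta=\sqrt{(N+2)B}$, and suppose that
$d\ge\sum_b|2\pi_b-1|+\Delta+2$. In any given coset of $\Set C_d$, one can find
in deterministic polynomial time a word $\vv w\in\{0,1\}^B$ with
\[
 \Bigl\|\sum_b(w_b-\pi_b)\vv t_b\Bigr\|_\infty\le\Delta .
\]
\end{lemma}
\begin{Pf}
Write $\pi_b=(1+\sigma_b\theta_b)/2$, with $\sigma_b=\pm1$ and
$\theta_b=|2\pi_b-1|$. Choose $\xi_1,\dots,\xi_B\in\{0,1\}$ in turn, each time
minimizing the Euclidean norm of the partial sum of
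\[
 \sum_b(\xi_b-\theta_b)\,(1,\sigma_b\vv t_b)\in\mathbb R^{N+2}.
\]
A random $\xi_b$ of mean $\theta_b$ would increase the expected squared norm by
at most $(N+2)/4$. So the final norm is at most $\Delta/2$. The first coordinate
shows that $\Set D=\{b:\xi_b=1\}$ has at most $d-2$ elements.

Consider the words of the coset that have $w_b=(1+\sigma_b)/2$ for all
$b\in\Set D$. They form a nonempty affine space. For a uniform word of this
space, the coordinates outside $\Set D$ are uniform and pairwise independent.
Hence
\[
 \E\Bigl\|\sum_{b\notin\Set D}(w_b-\tfrac12)\vv t_b\Bigr\|_2^2\le\Delta^2/4 .
\]
On any affine space, this expectation can be computed by Gaussian elimination,
because it involves only pairs of coordinates. Repeatedly split the space in
two and keep the half with the smaller expectation. This produces a word for
which the norm is at most $\Delta/2$. Finally,
\[
 \sum_b(w_b-\pi_b)\vv t_b=\sum_{b\notin\Set D}(w_b-\tfrac12)\vv t_b
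 +\frac12\sum_b(\xi_b-\theta_b)\sigma_b\vv t_b ,
\]
and the right side has norm at most $3\Delta/4$.
\end{Pf}

\subsection{Construction and Decoding}

\begin{Pf}[Proof of Theorem~\ref{thm:polar}]
Fix a rational $\gamma\in(0,\gamma_0/7]$. Let $N$ be the largest power of two
with $N^6\le\ell$, and put
\[
 B=\lfloor\ell/N\rfloor\ge N^5,\qquad p=k/\ell-2/N .
\]
If $p<1/N$, then $\ell H(k/\ell)=O(\ell^{1-\gamma})$, and the claim is vacuous
for large $C_0$. So assume $p\ge1/N$, which forces $N\ge8$. Note that
$\Delta=\sqrt{(N+2)B}\le2B/N^2$. For $j\in[N]$, compute
\[
 d_j=\lceil B\,\E\phi_j+8B/N\rceil .
\]

\emph{1) The matrix.}
Divide a word of length $NB$ into blocks $\vv x^{(1)},\dots,\vv x^{(B)}$, and
let $\vv u^{(b)}=G_N(\vv x^{(b)})$. Define its syndrome to be the list, over
$j\in[N]$, of the cosets
\[
 (u^{(1)}_j,\dots,u^{(B)}_j)+\Set C_{d_j}.
\]
This is a surjective linear map onto a space of dimension
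$T'=\sum_j(B-\dim\Set C_{d_j})$. Let the rows of $\vv P$ be the syndromes of the
unit vectors.

We have $d_j\le B(\E\beta_j+11/N)$. Keeping only the terms with $j\in\Set F$ and
using Lemma~\ref{lem:polar}(a),
\[
 T'\ge B|\Set F|-\lceil\log B\rceil\sum_{j\in\Set F}d_j
 \ge NB\bigl(H(p)-O(N^{-\gamma_0}\log N)\bigr).
\]
Now $H(p)\ge H(k/\ell)-H(2/N)$, $NB>\ell-N$ and $N>\ell^{1/6}/2$. Hence
$T'\ge\ell H(k/\ell)-C_0\ell^{1-\gamma}\ge T$ for a suitable $C_0$.

\smallskip
\emph{2) Decoding.}
Fix any syndrome. We find a word of weight at most $k$ that has this syndrome.
Write $\boldsymbol\phi=(\phi_0,\dots,\phi_N)$, and for a prefix $\vv a$ of
length $i$ put
\[
 \Psi(\vv a)=\E[\boldsymbol\phi\mid\vv U_{\le i}=\vv a]\in[0,1]^{N+1}.
\]
At step $j$ we choose the bits $u_j^{(b)}$, $b\in[B]$, in the prescribed coset
of $\Set C_{d_j}$. We maintain the invariant
\begin{equation}\label{eq:inv}
 \Bigl\|\sum_b\Psi(\vv u^{(b)}_{\le j})-B\,\E\boldsymbol\phi\Bigr\|_\infty
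 \le j\Delta .
\end{equation}
It holds for $j=0$, and its right side never exceeds $2B/N$.

Suppose it holds for $j-1$. Let $\vv a_b=\vv u^{(b)}_{<j}$, and put
\[
 \pi_b=\Pr(U_j=1\mid\vv U_{<j}=\vv a_b),\qquad
 \vv t_b=\Psi(\vv a_b,1)-\Psi(\vv a_b,0).
\]
By the tower property, for $w\in\{0,1\}$,
\begin{equation}\label{eq:mart}
 \Psi(\vv a_b,w)=\Psi(\vv a_b)+(w-\pi_b)\vv t_b .
\end{equation}
The function $\phi_j$ is determined by the first $j-1$ bits. So the coordinate
of $\Psi(\vv a_b)$ indexed by $j$ equals $\phi_j(\vv a_b)$. The invariant and
Lemma~\ref{lem:polar}(b) now give
\[
 \sum_b|2\pi_b-1|\le\sum_b\phi_j(\vv a_b)+\frac{2B}N
 \le B\,\E\phi_j+\frac{4B}N\le d_j-\Delta-2 .
\]
Lemma~\ref{lem:step} therefore supplies a word $\vv w$ in the prescribed coset.
Set $u_j^{(b)}=w_b$. By \eqref{eq:mart}, the invariant holds for $j$.

After $N$ steps, put $\vv x^{(b)}=G_N^{-1}(\vv u^{(b)})$. This word has the
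prescribed syndrome. By coordinate $0$ of \eqref{eq:inv}, its weight is
\[
 N\sum_b\phi_0(\vv u^{(b)})\le NB(p+2/N)\le k .
\]
Thus $\vv P$ is a $(T',k)$-scheme. Keep its first $T$ columns and add zero rows
to reach length $\ell$. By Lemmas~\ref{lem:polar}(b) and~\ref{lem:step}, all
computations take time $\ell^{O(1)}$.
\end{Pf}

\begin{Pf}[Proof of Corollary~\ref{cor:large}]
Put $\delta=\gamma/2$. We may assume that $k$ is large.

\emph{Case 1: $2^{T/k}\le2k^\delta$.}
Here $T^\star\le4k^{1+\delta}$ by Lemma~\ref{lem:star}. Let
$\ell=\lceil(1+16C_0k^{-\delta})T^\star\rceil\le8k^{1+\delta}$. The function
$x\mapsto xH(k/x)$ has derivative $\log\frac{x}{x-k}\ge k/x$. Hence
\[
 \ell H(k/\ell)\ge T+k\ln(1+16C_0k^{-\delta})
 \ge T+8C_0k^{1-\delta}\ge T+C_0\ell^{1-\gamma},
\]
where the last step uses $(1+\delta)(1-2\delta)\le1-\delta$.
Theorem~\ref{thm:polar} gives an efficient scheme of length
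$(1+O(k^{-\delta}))T^\star$.

\emph{Case 2: $2^{T/k}>2k^\delta$.}
Apply Lemma~\ref{lem:split} with $k_0=\lfloor k^{\delta/4}/2\rfloor$. Each part
$(\tau,\kappa)$ satisfies $\tau/\kappa\ge\delta\log k\ge4\log\kappa$. Choose
$r\equiv\tau\pmod\kappa$ with $\kappa^\delta\le2^{r/\kappa}<2\kappa^\delta$. Then
$r>2\kappa$, so Case~1 applies to $(r,\kappa)$.

Add $\kappa$ zero rows to the resulting scheme, so that the decoder can always
return exactly $\kappa$ rows, and give each row its own color. By
Lemma~\ref{lem:star} and Stirling's formula, the number of rows is
\[
 m\le(1+O(\kappa^{-\delta}))\bigl((\kappa!\,2^r)^{1/\kappa}+2\kappa+1\bigr)
 =(1+O(\kappa^{-\delta}))\frac\kappa e\,2^{r/\kappa}\le\kappa^2 .
\]
The integer $b=(\tau-r)/\kappa$ satisfies $b\ge3\log\kappa-1\ge\log m$.
Lemma~\ref{lem:lift} gives an efficient $(\tau,\kappa)$-scheme of length at most
$(1+O(\kappa^{-\delta}))(\kappa/e)2^{\tau/\kappa}$. Lemma~\ref{lem:split} then
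proves the claim with $c=\delta^2/4$.
\end{Pf}

\section{Related Work}\label{sec:related}
Limited-access schemes were introduced in~\cite{KSCF17}. The
bound~\eqref{eq:old} is from~\cite{KSCF18}, and it also appears in the extended
version~\cite{KSCFlong}, together with an analysis of two privacy metrics.

For fixed radius, the least asymptotic density of binary linear codes is the
subject of Green's Problem~40~\cite{Green}. Davydov, Marcugini, Pambianco and
Wu~\cite{DMPW} give families with density below $1.28$ for radius two and below
$1.36$ for radius three. As recounted by Liu~\cite{Liu}, the value one was
obtained for radius two by Kohlmeyer and Kruer~\cite{KK}, and for every fixed
radius in~\cite{GH}. Liu proves the corresponding statement for unrestricted
codes at all lengths, as do~\cite{Nil,Hex}, to which Liu credits the use of
disjoint representations and lines. That idea underlies
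Section~\ref{sec:small}, and we claim neither it nor density one for fixed
radius. What we add is the exact cover of Lemma~\ref{lem:exact}, the
deterministic choice of labels, and a bound that holds for every large
redundancy and for growing radius. We do not prove that the density tends to
one beyond the range of Theorem~\ref{thm:small}. For larger $k$, our result
concerns the ratio $T_k/T^\star$ only.

For radius proportional to the length, the greedy argument of
Cohen~\cite{Cohen} has a smaller error term than Theorem~\ref{thm:polar}, but it
is not efficient. Potukuchi and Zhang~\cite{PZ} obtain an explicit code with
gap $\tilde O(1/\log\ell)$ by a direct sum of short codes. Polar codes are due
to Ar{\i}kan~\cite{Arikan}, and their use for lossy compression is due to
Korada and Urbanke~\cite{KU}. Lemma~\ref{lem:polar}(a) is a form of the rough
polarization estimates of~\cite{GX,HAU}. We include a proof because we need
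uniformity in $p$. Lemma~\ref{lem:polar}(b) is a conditional version of
quantized density evolution (compare~\cite{TV}). The derandomizations use
conditional expectations and pessimistic estimators~\cite{Rag}.

\section*{Appendix 1}
We prove Lemma~\ref{lem:labels}. Choose $\vv a_1,\vv a_2,\dots$ in turn, while
maintaining for each $\vv g$ an initially empty family $\Set M_{\vv g}$ of
disjoint $k$-sets. Call $\vv g$ \emph{open} if $|\Set M_{\vv g}|\le q$. After
choosing $\vv a_i$, do the following for every open $\vv g$. Look for a
$(k-1)$-subset $\Set S$ of $[i-1]$ that is disjoint from all members of
$\Set M_{\vv g}$ and has label sum $\vv g+\vv a_i$. If there is one, add
$\Set S\cup\{i\}$ to $\Set M_{\vv g}$ for the first such $\Set S$. We must
arrange that no $\vv g$ is open at the end.

A \emph{collision} is an unordered pair of distinct $(k-1)$-subsets of $[m]$
with the same label sum. Let $X_i$ be the expected number of collisions when
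$\vv a_1,\dots,\vv a_i$ are fixed and the other labels are independent and
uniform. Put
\[
 D=2^{-r}\binom m{k-1}^2,\qquad
 p_i=2^{-r}\left(\binom{(i-1-kq)_+}{k-1}-D\right).
\]
Then $X_0<D/2$, and $p_i\le2^{-r}\binom m{k-1}\le k\lambda/m\le1$. The numbers
$p_i$ may be negative. After step $i$, define
\[
 \Phi_i=\frac{X_i}D+\prod_{j=i+1}^m(1-\epsilon p_j)
 \sum_{\vv g\ \mathrm{open}}(1-\epsilon)^{|\Set M_{\vv g}|-q}.
\]

Suppose that $\Phi_{i-1}<1$. Then there are fewer than $D$ collisions inside
$[i-1]$. For an open $\vv g$, the members of $\Set M_{\vv g}$ occupy at most
$kq$ indices. The $(k-1)$-subsets of $[i-1]$ that avoid them therefore have at
least $2^rp_i$ distinct label sums. So a uniform $\vv a_i$ enlarges
$\Set M_{\vv g}$ with probability at least $p_i$. This multiplies the term
$(1-\epsilon)^{|\Set M_{\vv g}|-q}$ by at most $1-\epsilon p_i$ in expectation,
and closing $\vv g$ only lowers the sum further. Since also $\E X_i=X_{i-1}$,
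some choice of $\vv a_i$ gives $\Phi_i\le\Phi_{i-1}$.

It remains to bound $\Phi_0$. The hypotheses give
\[
 2^{-r}\binom{m-kq}k\ge\lambda\Bigl(1-\frac{k^2(q+1)}m\Bigr)\ge(1-2\epsilon)\lambda,
 \qquad 2^{-r}mD\le\frac{k^2\lambda^2}m\le2\epsilon\lambda .
\]
Consequently
\[
 \sum_{i=1}^mp_i=2^{-r}\left(\binom{m-kq}k-mD\right)
 \ge(1-4\epsilon)(1+7\epsilon)q\ge(1+2\epsilon)q .
\]
Using $-\ln(1-\epsilon)\le\epsilon+\epsilon^2$, we obtain
\[
 \Phi_0<\frac12+2^r e^{-\epsilon(1+2\epsilon)q+(\epsilon+\epsilon^2)q}
 =\frac12+2^re^{-\epsilon^2q}<1 .
\]
Thus we can keep $\Phi_i<1$ throughout. An open $\vv g$ would contribute at
least $1$ to $\Phi_m$, so none remains.

A pair of subsets contributes $2^{-r}$ to $X_i$ if its symmetric difference
contains an index above $i$. Otherwise it contributes $0$ or $1$, as determined
by the fixed labels. So $\Phi_i$ can be evaluated exactly for all
$2^r\le m^k$ candidates for $\vv a_i$ in time $m^{O(k)}$.\hfill$\blacksquare$

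\section*{Appendix 2}
We prove Lemma~\ref{lem:polar}. Throughout, $\vv U_{<2j-1}$ determines and is
determined by the pair $(\vv U'_{<j},\vv U''_{<j})$, and the two halves
$\vv U',\vv U''$ are independent.

\smallskip
\noindent\underline{Part (a):}
Put $\zeta_j=\sqrt{1-\beta_j^2}$ and
\[
 Z_j=\E\zeta_j=2\sum_{\vv a}
 \sqrt{\Pr(\vv U_{\le j}=(\vv a,0))\Pr(\vv U_{\le j}=(\vv a,1))}.
\]
When the length doubles, an index $j$ with parameter $Z$ gives rise to the
indices $2j-1$ and $2j$, with parameters $Z^-$ and $Z^+$. The displayed sum
shows that $Z^+=Z^2$.

Biases multiply when independent bits are added. Hence
$\zeta^-=\sqrt{\zeta'^2+\zeta''^2-\zeta'^2\zeta''^2}$, where $\zeta',\zeta''$
are independent copies of $\zeta_j$. This expression is convex in each argument
on $[0,1]$, and it is at most $\zeta'+\zeta''-\zeta'\zeta''$. We get the
standard bounds
\[
 Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2 .
\]

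Let $F(z)=\sqrt{z(1-z)}$. Since
\[
 1-Z\sqrt{2-Z^2}=\frac{(1-Z^2)^2}{1+Z\sqrt{2-Z^2}}\le(1-Z)^2(1+Z),
\]
we have $F(Z^+)+F(Z^-)\le\Lambda(Z)F(Z)$, where
\[
 \Lambda(z)=\sqrt{1+z}\,\Bigl(\sqrt z+\sqrt{(2-z)(1-z)}\Bigr).
\]
By Cauchy--Schwarz, $\Lambda(z)^2\le2(2-z^2+z^3)<4$ for $0<z<1$. Also
$\Lambda(0)=\Lambda(1)=\sqrt2$. So $\max_{[0,1]}\Lambda=2^{1-\gamma_0}$ for some
$\gamma_0\in(0,1/2]$. By induction, $\sum_jF(Z_j)\le N^{1-\gamma_0}$.

Take $\Set F=\{j:Z_j\ge1/2\}$. The inequality $H(x)\le2\sqrt{x(1-x)}$ and the
chain rule for entropy give $\sum_jZ_j\ge NH(p)$. Outside $\Set F$ we have
$Z_j\le F(Z_j)$, so $|\Set F|\ge NH(p)-N^{1-\gamma_0}$. For $j\in\Set F$,
Jensen's inequality gives $\E\beta_j\le\sqrt{1-Z_j^2}\le2F(Z_j)$. This proves
(a).

\smallskip
\noindent\underline{Part (b):}
Consider the binary tree of the recursion defining $G_N$. A node $\nu$ with $M$
leaves has its own transform $\vv u^\nu$. For $j\in[N]$ put
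$j_\nu=\lceil jM/N\rceil$. Both children of $\nu$ then have index
$j'=\lceil j_\nu/2\rceil$.

Let $L^\nu$ be the natural log-likelihood ratio of $0$ to $1$ for the bit
$U^\nu_{j_\nu}$, given the earlier bits of $\vv U^\nu$. At a leaf it equals
$\ln((1-p)/p)$. At any other node, with primes referring to the children,
\[
 L^\nu=\begin{cases}
 \ln\dfrac{1+e^{L'+L''}}{e^{L'}+e^{L''}}, & j_\nu\text{ odd},\\[2ex]
 L''+(-1)^{u'_{j'}+u''_{j'}}L', & j_\nu\text{ even}.
 \end{cases}
\]
Both rules are $1$-Lipschitz in each of $L'$ and $L''$, and
$|L^\nu|\le M\ln N$.

Define $\tilde L^\nu$ by the same recursion, except that at every node a fixed
polynomial-time procedure replaces the value by a multiple of $N^{-2}$ within
distance $N^{-2}$ of it. The error at any node is at most
$(2N-1)N^{-2}<2/N$, and $\tilde L^\nu$ has $N^{O(1)}$ possible values. At the
root, $\beta_j=|\tanh(L/2)|$, which is $\frac12$-Lipschitz in $L$. Let $\phi_j$
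be $|\tanh(\tilde L/2)|$, rounded in the same way to a multiple of $1/N$ in
$[0,1]$ within distance $1/N$. Then $\phi_j$ depends only on $\vv u_{<j}$, and
$|\phi_j-\beta_j|\le2/N$.

Now fix a prefix $\vv a$ of length $i\ge1$, and put $i_\nu=\lceil iM/N\rceil$.
Working down from the root, we define a condition $\Set E_\nu$ that prescribes
the first $i_\nu-1$ bits of $\vv u^\nu$. At the root, the condition is
$\vv u_{<i}=\vv a_{<i}$. At a node $\nu$, let $i'=\lceil i_\nu/2\rceil$.
Prescribing the first $2i'-2$ bits of $\vv u^\nu$ is equivalent to prescribing
the first $i'-1$ bits of both children, and this defines their conditions. If
$i_\nu$ is even, $\Set E_\nu$ also prescribes $u'_{i'}+u''_{i'}$. At a leaf the
condition is empty.

It follows that the state
\[
 \bigl(\tilde L^\nu,\ u^\nu_{j_\nu},\ u^\nu_{i_\nu},\ \mathbf 1_{\Set E_\nu}\bigr)
\]
of a node is a known function of the states of its two children. These two
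states are independent, and there are $N^{O(1)}$ possible states. We can
therefore compute the exact distribution of the state at every node, from the
leaves up. All probabilities are rational, with denominators dividing the
$N$-th power of the denominator of $p$.

The state at the root determines both $\phi_j$ and whether
$\vv u_{\le i}=\vv a$. This yields $\Pr(\vv U_{\le i}=\vv a)$, which is
positive, and $\E[\phi_j\mid\vv U_{\le i}=\vv a]$. For $j=0$, replace the first
two entries of the state by the number of ones at the leaves below $\nu$. For
$i=0$, omit the last two entries.\hfill$\blacksquare$

\end{document}
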